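# Central Policies for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust Markov decision process (RMDP) can have many policies with the same optimal worst-case return. Abate et al. (2026) break such ties by keeping the undominated ones, called *optimal robust best-effort* (ORBE) policies. We ask which of the tied policies makes a near-worst-case return *least likely*, and whether the answer depends on the prior over the uncertainty set.

For every $s$-rectangular polytopic RMDP, we show that this probability decays with an exponent equal to the codimension of the policy's set of worst-case models. If the transition graph is fixed and the worst case is unique on the relevant actions, a single ORBE policy asymptotically minimizes the probability for all priors with a positive continuous density, even against history-dependent policies. For interval MDPs, this *central* policy is a weighted analytic center of a polytope of occupancy measures. We prove that the percentile, CVaR and entropic criteria all select such a center as their risk level vanishes.

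## 1 Introduction

*Markov decision processes* (MDPs) describe an agent that acts under known transition probabilities. *Robust MDPs* (RMDPs) only require these probabilities to lie in an uncertainty set, and they score a policy by its worst expected return over that set (Wiesemann et al. 2013).

**Best-effort policies.** The worst-case score often ties, for instance between routes of equal length. Abate et al. (2026) therefore discard every optimal robust policy that another policy dominates across the uncertainty set. This needs no prior, but it can leave the tie intact. In a large class of interval MDPs, we show that *every* optimal robust policy survives.

**The likelihood of the worst case.** The survivors are far from equivalent. One may come close to the worst-case return when a single probability is unfavorable, while another does so only when many are unfavorable at once. Comparing them seems to require a prior over the uncertainty set, and a user of RMDPs rarely has one. So we ask: *is there a best-effort policy that makes the worst case least likely, whatever the prior?*

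**Central policies.** Under a regularity condition, the answer is yes. For an interval MDP, keep only the optimal robust actions, fix their worst-case probabilities, and choose the occupancy measure $d$ that maximizes
$$\prod_{s,a} d(s,a)^{\,n_{s,a}},$$
where $n_{s,a}$ counts the free parameters of action $a$ in state $s$. Neither the prior nor the best-case probabilities enter.

**Contributions.**

- We determine the tail exponent of every stationary policy. For fixed transition graphs, we also find the leading constant (Sect. 4).
- We show that central policies have the thinnest tail under every prior, and that one of them is ORBE (Sects. 5.1 and 5.2).
- We show that exact optimizers of three Bayesian risk criteria converge in occupancy to the set of centers (Sect. 5.3).

Related work is discussed in Sect. 7.

## 2 Preliminaries

We write $\Delta_X$ for the distributions over a finite set $X$, and $x_+=\max(x,0)$. Volumes are taken in the relevant affine hull, and a single point has volume one.

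### 2.1 Robust Markov Decision Processes

An RMDP $(S,s_I,A,\mathcal P,R,\gamma)$ has finite sets of states and actions, an initial distribution $s_I$, rewards $R(s,a)$, a discount factor $\gamma\in(0,1)$, and a set $\mathcal P$ of transition functions, called *models*. The available actions may depend on the state. The model stays fixed during a run.

**Assumption 1.** The set $\mathcal P=\prod_s\mathcal P_s$ is $s$-rectangular, and each $\mathcal P_s$ is a convex polytope.

The RMDP is *$(s,a)$-rectangular* if $\mathcal P=\prod_{s,a}\mathcal P_{s,a}$, as in interval MDPs. An action $a$ is *uncertain* in $s$ if $P(s,a)$ is not constant on $\mathcal P$.

Let $\Pi$ be the stationary randomized policies and $\Sigma\supseteq\Pi$ the history-dependent ones. The expected discounted return of $\sigma$ under $P$ is $\rho^\sigma_P$. Put $\rho^\pi_{\mathcal P}=\min_P\rho^\pi_P$ and $\rho^\star=\max_{\pi\in\Pi}\rho^\pi_{\mathcal P}$. The maximizers form the set $\Pi^\star$ of *optimal robust* policies. The fixed points $V^\pi_{\mathcal P}$ and $V^\star$ of the robust Bellman operators satisfy $\rho^\pi_{\mathcal P}=\langle s_I,V^\pi_{\mathcal P}\rangle$ and $\rho^\star=\langle s_I,V^\star\rangle$ (Wiesemann et al. 2013).

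**Definition 1 (Abate et al. 2026).** A policy $\pi'$ *dominates* $\pi$ if $\rho^{\pi'}_P\ge\rho^\pi_P$ for all $P\in\mathcal P$, and does so *strictly* if some inequality is strict. A policy in $\Pi^\star$ is *ORBE* if no policy in $\Pi$ strictly dominates it.

### 2.2 Occupancy Measures

Let $d^\sigma_P(s,a)=\sum_t\gamma^t\Pr^\sigma_P(s_t=s,a_t=a)$, and write $d(s)=\sum_a d(s,a)$. For $V\colon S\to\mathbb R$, put $g^V_{s,a}(P)=R(s,a)+\gamma\langle P(s,a),V\rangle-V(s)$. Telescoping gives
$$\rho^\sigma_P-\langle s_I,V\rangle=\sum_{s,a}d^\sigma_P(s,a)\,g^V_{s,a}(P).\tag{1}$$
For fixed $P$, the occupancy measures are exactly the nonnegative solutions of
$$d(s')=s_I(s')+\gamma\sum_{s,a}d(s,a)P(s,a)(s')\qquad(s'\in S).\tag{2}$$
Each is attained by any stationary policy with $\pi(s,a)=d(s,a)/d(s)$ wherever $d(s)>0$ (Puterman 1994).

The sets $\Sigma$ and $\Pi$ are compact under pointwise convergence. The $t$-th term of $d^\sigma_P$ is a polynomial in $P$ and in finitely many action probabilities. It is bounded by $(\gamma r)^t$ for complex $P$ whose rows have $\ell_1$-norm at most $r<1/\gamma$. Hence $d^\sigma_P$ and $\rho^\sigma_P$ are jointly continuous in $(\sigma,P)$ and analytic in $P$. Their first and second derivatives on $\mathcal P$ are bounded uniformly in $\sigma$ and $s_I$.

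### 2.3 Local Games

Write $g=g^{V^\star}$. In state $s$, consider the game in which the agent picks $x\in\Delta_A$, the environment picks $P_s\in\mathcal P_s$, and the agent receives $\langle x,g_s(P_s)\rangle$. This is a matrix game over the vertices of $\mathcal P_s$, and its value is zero.

Let $K_s$ be the agent's set of optimal strategies. Fix a policy $\pi^\circ$ with each $\pi^\circ(s)$ in the relative interior of $K_s$. By (1), $\pi^\circ\in\Pi^\star$. Define
$$B_s=\operatorname{supp}\pi^\circ(s),\qquad F_s=\{P_s\in\mathcal P_s:\langle\pi^\circ(s),g_s(P_s)\rangle=0\}.$$
Then $F_s$ is a face of $\mathcal P_s$. Every $x\in K_s$ is supported on $B_s$ and has payoff zero on $F_s$.

In a matrix game, an action that no optimal strategy uses is strictly suboptimal against some optimal strategy of the opponent (Goldman and Tucker 1956). Averaging such strategies gives a model $P^\star$ with
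$$g_{s,a}(P^\star)=0\ \text{ for } a\in B_s,\qquad g_{s,a}(P^\star)<0\ \text{ for } a\notin B_s.\tag{3}$$
In particular, $\rho^\sigma_{P^\star}\le\rho^\star$ for all $\sigma\in\Sigma$.

## 3 Tail-Optimal Policies in RMDPs

### 3.1 Priors and Tails

A *prior* is a probability measure $\mu$ on $\mathcal P$ with a continuous, strictly positive density $f$. It may correlate different states. The *tail* of a policy is
$$H^\sigma_\mu(\varepsilon)=\mu\{P:\rho^\sigma_P<\rho^\star+\varepsilon\},$$
which is positive for every $\varepsilon>0$.

**Definition 2 (Tail-optimal).** A policy $\pi\in\Pi$ is *tail-optimal* if, for every prior $\mu$ and every $\sigma\in\Sigma$,
$$\liminf_{\varepsilon\downarrow0}\ H^\sigma_\mu(\varepsilon)/H^\pi_\mu(\varepsilon)\ \ge\ 1.$$

Like dominance, this notion depends only on the RMDP.

### 3.2 Best-Effort Does Not Imply Tail-Optimal

Consider a single decision among actions $a_1,\dots,a_m$. Action $a_i$ reaches a goal with probability $\xi_i\in[\frac14,b_i]$, where $\frac14<b_i<1$, and otherwise reaches a sink. Scale the rewards so that the return is $\sum_i\pi(a_i)\xi_i$.

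Every policy is optimal robust. Every policy is also ORBE: a different policy puts less weight on some $a_i$, and it loses when $\xi_i$ alone is raised.

If $b_1$ is strictly the largest upper bound, the algorithm of Abate et al. returns $a_1$. Under the uniform prior and for small $\varepsilon$, its tail is $\varepsilon/(b_1-\frac14)$, whereas a fully mixed policy has tail
$$\frac{\varepsilon^m}{m!\,\prod_i\pi(a_i)\,(b_i-\frac14)}.$$
The uniform policy minimizes this expression whatever the $b_i$ are. For $b=(\frac34,\frac12,\frac12,\frac12)$ and $\varepsilon=0.01$, it lowers the tail from $0.02$ to about $1.4\cdot10^{-5}$.

### 3.3 Problem Statement

**Problem 1.** Given an RMDP, determine how thin the tail of an optimal robust policy can be. Where possible, find a policy that is both ORBE and tail-optimal.

**Remark 1.** The proofs of all numbered results are in Appendix A.

## 4 Representation of the Tail

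### 4.1 The Exponent

For $\pi\in\Pi$, let $W(\pi)=\{P\in\mathcal P:\rho^\pi_P=\rho^\pi_{\mathcal P}\}$ be its set of worst-case models. Let $\kappa(\pi)=\dim\mathcal P-\dim W(\pi)$ and $N=\kappa(\pi^\circ)$.

**Theorem 1 (Tail exponent).**

1. For every $\pi\in\Pi$, the set $W(\pi)$ is a union of faces of $\mathcal P$. For every prior, there are $c,M>0$ such that, for small $\varepsilon>0$,
$$c\,\varepsilon^{\kappa(\pi)}\le\mu\{\rho^\pi_P<\rho^\pi_{\mathcal P}+\varepsilon\}\le M\varepsilon^{\kappa(\pi)}\log^{|S|}(1/\varepsilon).$$
2. Every $\pi\in\Pi^\star$ satisfies $W(\pi)\supseteq W(\pi^\circ)$, and hence $\kappa(\pi)\le N$. Some ORBE policy has $\kappa(\pi)=N$.

Thus the exponent counts how many parameters must be extreme at once. Logarithms do occur: two transitions in series, with probabilities $\xi_1,\xi_2\in[0,1]$, give a return $\xi_1\xi_2$ and a tail of order $\varepsilon\log(1/\varepsilon)$. Rectangularity is needed: the constraint $\xi_1=\xi_2$ gives codimension $1$ but exponent $1/2$.

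If $N=0$, all optimal robust policies have the constant return $\rho^\star$, so there is nothing to choose among them. From now on, $N\ge1$.

### 4.2 The Leading Constant

An RMDP is *graph-preserving* if the support of each $P(s,a)$ is the same for all $P\in\mathcal P$. In that case, let the *core* $C$ be the set of states reachable under $\pi^\circ$, and put
$$E=\{(s,a):s\in C,\ a\in B_s\},\qquad F=\{P\in\mathcal P:P_s\in F_s\text{ for all }s\in C\}.$$
By (1), $F=W(\pi^\circ)$. It is a face of codimension $N$ that contains $P^\star$.

Write each model uniquely as $P=u+v$, with $u$ in the affine hull of $F$ and $v$ orthogonal to that hull. The components $v$ generate a polyhedral cone $T$ of dimension $N$. Define
$$\ell_d(v)=\gamma\sum_{s,a}d(s,a)\langle v(s,a),V^\star\rangle,$$
$$\Phi(d)=\operatorname{vol}\{v\in T:\ell_d(v)\le1\}=\frac1{N!}\int_Te^{-\ell_d(v)}\,dv.\tag{4}$$
Both expressions for $\Phi$ are finite exactly when $\ell_d>0$ on $T\setminus\{0\}$, and they agree by homogeneity. The second shows that $\Phi$ is convex and lower semicontinuous.

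**Theorem 2 (Leading constant).** In a graph-preserving RMDP, every $\pi\in\Pi^\star$ and every prior satisfy
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-N}H^\pi_\mu(\varepsilon)=\int_Ff(u)\,\Phi(d^\pi_u)\,du\ \in(0,\infty].$$

## 5 Finding Tail-Optimal Best-Effort Policies

The prior separates from the policy in Theorem 2 as soon as $d^\pi_u$ does not depend on $u$.

**Definition 3 (Regular RMDP).** An RMDP is *regular* if it is graph-preserving and $P(s,a)=P^\star(s,a)$ for all $P\in F$ and $(s,a)\in E$.

Under $(s,a)$-rectangularity, $B_s$ is the set of maximizing actions in the robust Bellman equation. The second condition then says that $\min_{p\in\mathcal P_{s,a}}\langle p,V^\star\rangle$ has a unique solution for each $(s,a)\in E$. In an interval MDP, it suffices that the successors of each such pair have distinct robust values. No uniqueness is required for the other actions.

### 5.1 Existence of Tail-Optimal Policies

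Abbreviate $d^\sigma=d^\sigma_{P^\star}$. Let $D$ be the polytope of occupancy measures under $P^\star$ that are supported on $E$.

**Definition 4 (Central policy).** A *center* is a minimizer of $\Phi$ over $D$. A policy $\pi\in\Pi$ is *central* if $d^\pi$ is a center.

**Theorem 3 (Central policies are tail-optimal).** In a regular RMDP:

1. Central policies exist and are optimal robust.
2. Every central policy $\pi$ is tail-optimal. For every prior, the inequality in Definition 2 is strict unless $d^\sigma$ is a center.
3. Some central policy is ORBE. If the center is unique, all central policies are ORBE.

Hence the tail-optimal policies are exactly the central ones, and Problem 1 has a solution in every regular RMDP.

### 5.2 Characterizing Central Policies

**Corollary 1 (Analytic center).** In a regular $(s,a)$-rectangular RMDP, let $n_{s,a}=\dim\mathcal P_{s,a}$. Then $N=\sum_{(s,a)\in E}n_{s,a}$, and the centers are the solutions of
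$$\max_{d\in D}\ \sum_{(s,a)\in E:\ n_{s,a}>0}n_{s,a}\log d(s,a).\tag{5}$$

Call an action $a\in B_s$ *tied* if $s\in C$ and $|B_s|\ge2$. When the intervals are estimated from data, one expects the tied actions to be uncertain. Dominance then breaks no ties, while the center breaks all of them.

**Corollary 2.** In a regular $(s,a)$-rectangular RMDP whose tied actions are all uncertain, every optimal robust policy is ORBE, and the center is unique.

### 5.3 Central Policies as Limits of Risk-Averse Policies

Now consider an agent who has a prior and does not insist on worst-case optimality. For the random return $X=\rho^\sigma_P$ with $P\sim\mu$, and a level $\delta\in(0,1)$, three standard criteria are
$$\begin{aligned}
\mathrm{VaR}_\delta(X)&=\max\{t:\mu(X<t)\le\delta\},\\
\mathrm{CVaR}_\delta(X)&=\max_t\ \big(t-\delta^{-1}\,\mathbb E\,(t-X)_+\big),\\
\mathrm{ERM}_\delta(X)&=-\delta\log\mathbb E\,e^{-X/\delta}.
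\end{aligned}$$
Each is continuous in the supremum norm, so it has maximizers over $\Sigma$ and over $\Pi$. Each also tends to the worst-case return as $\delta\to0$, which by itself says nothing about how ties are broken.

**Theorem 4 (Selection).** Fix a regular RMDP, a prior, and one of the three criteria.

1. Let $\sigma_\delta$ maximize the criterion over $\Sigma$. Then every limit point of $d^{\sigma_\delta}$ as $\delta\to0$ is a center.
2. Let $\pi_\delta$ maximize it over $\Pi$. Suppose that each core state with an action outside $B_s$ lies in $\operatorname{supp}s_I$ or has an uncertain action in $B_s$. Then every limit point of $\pi_\delta$ as $\delta\to0$ is central.

If the center is unique, very cautious agents therefore agree on the occupancy measure even when they disagree on both the prior and the criterion.

Theorem 4 does not follow from Theorem 3, because the optimizers change with $\delta$. They can gamble on non-robust actions with vanishing probability, and this can improve the leading constant by an amount that depends on the prior and the criterion. The proof shows that the gambles contribute a separate factor and can be transferred to a nearly central policy.

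### 5.4 Algorithm

**Algorithm 1** (central policy of a regular $(s,a)$-rectangular RMDP).

1. Compute $V^\star$, the maximizing actions $B_s$, and their worst-case distributions $P^\star(s,a)$.
2. Compute the core $C$ by graph search, and the dimensions $n_{s,a}$.
3. Solve (5) for $d$.
4. Return $\pi(s,a)=d(s,a)/d(s)$. Where $d(s)=0$, play any action of $B_s$.

**Complexity.** Beyond solving the RMDP exactly, the main cost is one weighted analytic-center problem in at most $|S||A|$ variables. Interior-point methods solve it to any prescribed objective accuracy in polynomial time (Nesterov and Nemirovskii 1994). Every feasible approximate solution is still exactly optimal robust. If the center is not unique, an exact solution is tail-optimal, but we do not claim that it is ORBE.

Restricting to deterministic policies makes even the exponent NP-hard to maximize. Take a directed graph with a start vertex, add self-loops, and give each vertex reward one. Turn each edge into an action that succeeds with probability in $[\frac12,\frac34]$ and otherwise enters a zero-reward sink. All policies tie. For a deterministic $\pi\in\Pi$, the exponent $\kappa(\pi)$ is the number of vertices it can reach, so maximizing it decides whether a Hamiltonian path leaves the start vertex.

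## 6 Examples

**Example 1 (More parameters attract more weight).** The agent chooses between two disjoint routes of equal length to a goal, and a failed step leads to a sink. On route $i$, there are $m_i\ge1$ steps whose success probability lies in $[\frac12,\frac34]$. The other steps succeed with probability exactly $\frac12$.

If route 1 is chosen with probability $\beta$, the objective in (5) is $m_1\log\beta+m_2\log(1-\beta)$ plus a constant. Hence
$$\beta=\frac{m_1}{m_1+m_2}.$$
By Theorem 4, a sufficiently cautious agent favors the route with *more* uncertain steps, under every prior.

**Example 2 (Uniqueness of the worst case cannot be dropped).** The initial state moves to $s$ with probability $\xi\in[0.6,0.9]$, and to $s'$ otherwise. State $s'$ moves to $t_1$. In $s$, the agent moves to $t_2$ with a chosen probability $y$, and to $t_1$ otherwise. From $t_i$, the goal is reached with probability $\xi_i\in[\frac14,\frac12]$, and the sink otherwise.

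This interval MDP is graph-preserving. It is not regular, because $\xi$ is free on $F=\{\xi_1=\xi_2=\frac14\}$. Here $\Phi(d^\pi_u)$ is proportional to $1/(\xi y(1-\xi y))$, whose unique minimizer is $y=1/(2\xi)$. By Theorem 2, applied to priors that concentrate near a given $\xi$, a tail-optimal policy would have to minimize this expression for every $\xi$. So none exists.

## 7 Related Work

The closest work is that of Abate et al. (2026), who define ORBE policies and name Bayesian priors as a future direction. We use their definitions but none of their theorems. In static robust optimization, undominated robust solutions were studied by Iancu and Trichakis (2014).

Risk criteria over a prior on models appear in Delage and Mannor (2010), Bäuerle and Rieder (2019), and Lobo et al. (2020). Behzadian et al. (2021) approximate the percentile criterion by RMDPs. It is well known that such criteria approach the worst case under extreme risk aversion (see also Klibanoff et al. 2005). Benyamine et al. (2026a, 2026b) show that, for a static random model and under mild conditions, only the worst and the best case admit dynamic programming or uniformly optimal stationary policies. To our knowledge, earlier work does not identify which optimal robust policy the limit selects, or show that the selection is independent of the prior and the criterion.

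Several of our tools are classical. The formula in Sect. 3.2 is the volume of a simplex, and Theorem 2 is a form of Laplace's method. The exponent in Theorem 1 is a real log canonical threshold (Watanabe 2009), which for general functions differs from the codimension. Our proof of equality borrows the level-set argument from max-flow min-cut duality. The integral in (4) is the Koszul–Vinberg characteristic function of a cone, whose logarithm is the universal barrier (Güler 1996). Theorem 4 resembles the convergence of the central path of a linear program to the analytic center of its optimal face (McLinden 1980), and Nash's (1953) selection of a product maximizer by smoothing. In our setting, the barrier and its weights arise from the uncertainty set.

## 8 Conclusion

Policies that tie in the worst case can differ by many orders of magnitude in how often they come close to it. In regular RMDPs, the best choice is a central policy. It requires no prior, it can be taken to be best-effort, and its occupancy measure is selected by the standard Bayesian risk criteria whenever the center is unique.

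The results are asymptotic, and the scale at which the limit is reached depends on the prior. We leave open finite-level bounds, curved uncertainty sets, and the leading constant when the transition graph can change.

## A Proofs

Positive constants $c,c',M,M'$ may depend on the RMDP, the prior and any fixed policy, but not on $\varepsilon$ or a sequence index. We use the following fact twice.

**Volume bound.** Let $O$ be a nonempty, relatively open subset of a face of codimension $\kappa$. For $r$ in a bounded range, the models within distance $r$ of $O$ have measure at least $cr^\kappa$. Indeed, for small $r$ they include the convex hull of a fixed simplex in $O$ and $\kappa$ steps of length $r$ along fixed independent directions that leave the face.

### A.1 Proof of Theorem 1

**Worst-case models.** Let $V=V^\pi_{\mathcal P}$ and $h_s(P_s)=\langle\pi(s),g^V_s(P_s)\rangle$. The robust Bellman equation gives $h_s\ge0$. By (1),
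$$\rho^\pi_P-\rho^\pi_{\mathcal P}=\sum_sd^\pi_P(s)\,h_s(P_s).$$
Write $P^\pi(s)=\sum_a\pi(s,a)P(s,a)$. For a set of states $U\supseteq\operatorname{supp}s_I$ and $s\in U$, define the nonnegative affine function
$$h_{s,U}(P_s)=h_s(P_s)+\sum_{t\notin U}P^\pi(s)(t).$$
Its zero set $G_s(U)$ is a face of $\mathcal P_s$, possibly empty. Let $G(U)$ be the face of $\mathcal P$ on which $P_s\in G_s(U)$ for all $s\in U$.

Then $W(\pi)=\bigcup_UG(U)$. Under a model in $G(U)$, the run stays in $U$, where $h_s=0$. Conversely, given a worst-case model, take $U$ to be its reachable states. The lower bound now follows from the volume bound, since $\rho^\pi_P$ is Lipschitz in $P$.

**Upper bound.** By writing $P_s$ as a convex combination of vertices, we find $c>0$ such that
$$h_{s,U}(P_s)\ge c\operatorname{dist}(P_s,G_s(U))\ \text{ if }G_s(U)\ne\emptyset,\qquad h_{s,U}(P_s)\ge c\ \text{ otherwise}.\tag{6}$$
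It suffices to treat $\varepsilon=2^{-m}$. Let $\theta$ be the least positive entry of $s_I$. To each $P$ with $\rho^\pi_P<\rho^\pi_{\mathcal P}+\varepsilon$, assign the increasing chain
$$U_j=\{s:d^\pi_P(s)\ge\theta2^{-j}\},\qquad 0\le j<m.$$
Each $U_j$ contains $\operatorname{supp}s_I$. Let $k_s$ be the first $j$ with $s\in U_j$, or $m$ if there is none. These numbers determine the chain, so there are at most $(m+1)^{|S|}$ chains.

For $s\in U_j$ we have $h_s\le2^{-m}/d^\pi_P(s)$. For $t\notin U_j$ we have $\gamma\,d^\pi_P(s)P^\pi(s)(t)\le d^\pi_P(t)<\theta2^{-j}$. As $d^\pi_P(s)\ge\theta2^{-k_s}$, it follows that
$$h_{s,U_j}(P_s)\le M2^{k_s-j}\qquad(k_s\le j<m).\tag{7}$$

Fix a chain that occurs. We bound the volume of the models assigned to it. By (6) and (7), $G_s(U_j)$ can be empty only if $j-k_s\le j_0$, for a constant $j_0$. For $j\ge k_s$, let $c_{s,j}$ be the codimension of $G_s(U_j)$ in $\mathcal P_s$, with $c_{s,j}=\dim\mathcal P_s$ if the face is empty.

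The faces $G_s(U_j)$ increase with $j$. So we can choose orthonormal coordinates $y_{s,i}$ on the affine hull of $\mathcal P_s$, with origin in $\mathcal P_s$, whose first $c_{s,j}$ members vanish on $G_s(U_j)$ for every $j$. Then
$$|y_{s,i}|\le M'2^{k_s-j}\qquad\text{whenever }i\le c_{s,j}.$$
For nonempty faces, this follows from (6) and (7). For empty faces, it follows from $j-k_s\le j_0$ and the boundedness of $\mathcal P_s$.

Let $m_{s,i}$ count the indices $j\in[k_s,m)$ with $c_{s,j}\ge i$. They form an initial segment, so $|y_{s,i}|=O(2^{-m_{s,i}})$. The models assigned to the chain thus lie in a box of volume $O(2^{-q})$, where
$$q=\sum_{s,i}m_{s,i}=\sum_{j<m}\ \sum_{s\in U_j}c_{s,j}.$$
For all but $|S|(j_0+1)$ indices $j$, the face $G(U_j)\subseteq W(\pi)$ is nonempty. The inner sum is then its codimension, which is at least $\kappa(\pi)$. Hence $q\ge m\kappa(\pi)-O(1)$. Summing over the chains proves part 1.

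**Part 2.** Let $\pi\in\Pi^\star$ and $P\in W(\pi^\circ)$. Let $U$ be the set of states reachable under $(\pi^\circ,P)$. By (1), $P_s\in F_s$ for $s\in U$.

Put $P'_s=P_s$ if $s\in U$ and $\pi(s)\in K_s$. In all other states, let $P'_s$ minimize $\langle\pi(s),g_s(\cdot)\rangle$. Then $\langle\pi(s),g_s(P'_s)\rangle$ is zero if $\pi(s)\in K_s$ and negative otherwise. Since $\rho^\pi_{P'}\ge\rho^\star$, identity (1) shows that $\rho^\pi_{P'}=\rho^\star$ and that
$$\pi(s)\in K_s\ \text{ for every state $s$ reachable under }(\pi,P').\tag{8}$$
In these states, $\pi$ uses only actions of $B_s$. By induction along paths, they all lie in $U$ and satisfy $P'_s=P_s$. Hence $\rho^\pi_P=\rho^\pi_{P'}=\rho^\star$, that is, $P\in W(\pi)$.

Finally, maximize $\int\rho^\pi_P\,d\mu$ over the compact set of stationary policies that dominate $\pi^\circ$. Strict dominance strictly increases this integral, so a maximizer $\pi$ is ORBE. It also satisfies $W(\pi)\subseteq W(\pi^\circ)$, so $\kappa(\pi)=N$. ∎

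### A.2 A Scaling Lemma and the Proof of Theorem 2

Assume that the RMDP is graph-preserving. Call $\sigma\in\Sigma$ *tight* if
$$\rho^\sigma_P-\rho^\star=\ell_{d^\sigma_P}(v)\qquad\text{for all }P=u+v\in\mathcal P.\tag{9}$$

Every $\pi\in\Pi^\star$ is tight. Indeed, reachability does not depend on the model, so by (8) every reachable state has $\pi(s)\in K_s$ and lies in $C$. There $\langle\pi(s),g_s(u)\rangle=0$ on the affine hull of $F$, and (1) gives (9).

For such $\pi$, each reachable state contributes to $\ell_{d^\pi_P}$ a fixed linear form that is nonnegative on $T$, multiplied by $d^\pi_P(s)$. These multipliers are bounded above and away from zero on $\mathcal P$. So if $\Phi(d^\pi_u)<\infty$ for one $u\in F$, then
$$\ell_{d^\pi_P}(v)\ge c\,|v|\qquad\text{for all }P\in\mathcal P,\ v\in T.\tag{10}$$

Let $\psi(x)$ be one of the losses $\mathbf 1[x<1]$, $(1-x)_+$ and $e^{-x}$, and define
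$$I_\varepsilon(\sigma)=\varepsilon^{-N}\int\psi\Big(\frac{\rho^\sigma_P-\rho^\star}{\varepsilon}\Big)\,d\mu(P),\qquad\bar\psi(y)=\int_0^\infty\psi(y+r)\,Nr^{N-1}\,dr.$$
The function $\bar\psi$ equals $(1-y)_+^N$, $(1-y)_+^{N+1}/(N+1)$ and $N!\,e^{-y}$, respectively. For $r>0$, the set $\{v\in T:\ell_d(v)\le r\}$ has volume $r^N\Phi(d)$. Hence, with the convention $\infty\cdot0=0$,
$$\int_T\psi(y+\ell_d(v))\,dv\ge\Phi(d)\,\bar\psi(y),\quad\text{with equality if }\Phi(d)<\infty.\tag{11}$$

**Lemma 1.** Let $\varepsilon_k\to0$ be positive, let $\sigma_k\in\Sigma$, and let $\sigma$ be tight. Suppose that $\rho^{\sigma_k}\to\rho^\sigma$ uniformly on $\mathcal P$, and that $Y_k=(\rho^{\sigma_k}-\rho^\star)/\varepsilon_k$ converges to a function $Y$ uniformly on $F$. Put
$$I=\int_Ff(u)\,\Phi(d^\sigma_u)\,\bar\psi(Y(u))\,du.$$

- (a) We have $\liminf_kI_{\varepsilon_k}(\sigma_k)\ge I$.
- (b) If $\sigma\in\Pi^\star$ satisfies (10) and $\|\rho^{\sigma_k}-\rho^\sigma\|_\infty=O(\varepsilon_k)$, then $I_{\varepsilon_k}(\sigma_k)\to I$.

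*Proof.* Substitute $P=u+\varepsilon_kv$ and extend $f$ by zero outside $\mathcal P$. Then
$$I_{\varepsilon_k}(\sigma_k)=\int_{\operatorname{aff}F}\int_Tf(u+\varepsilon_kv)\,\psi\Big(\frac{\rho^{\sigma_k}_{u+\varepsilon_kv}-\rho^\star}{\varepsilon_k}\Big)\,dv\,du.$$
If $u\notin F$, then $u\notin\mathcal P$, so the integrand is eventually zero.

Let $u$ be in the relative interior of $F$, and let $v\in T$. Then $u+rv\in\mathcal P$ for $r$ in some interval $[0,r_0]$ with $r_0>0$. On this interval, the functions $r\mapsto\rho^{\sigma_k}_{u+rv}$ converge uniformly and have uniformly bounded second derivatives. Their derivatives at zero therefore converge to that of the limit, which is $\ell_{d^\sigma_u}(v)$ by (9). By Taylor's formula, the argument of $\psi$ tends to $Y(u)+\ell_{d^\sigma_u}(v)$. Since $\psi$ is lower semicontinuous, Fatou's lemma and (11) give (a).

In case (b), the argument of $\psi$ is at least $c|v|-M$ by (9) and (10), and $u$ ranges over a bounded set. This gives an integrable majorant. The pairs $(u,v)$ with $Y(u)+\ell_{d^\sigma_u}(v)=1$, where $\psi$ may be discontinuous, form a null set. Dominated convergence and (11) give (b). ∎

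*Proof of Theorem 2.* Apply Lemma 1 with the first loss, $\sigma_k=\sigma=\pi$ and $Y=0$. If the integral is infinite, use (a). Otherwise (10) holds, and (b) applies. ∎

### A.3 Proof of Theorem 3

Say that $\sigma\in\Sigma$ *stays in $E$* if it almost surely plays only pairs in $E$. This property does not depend on the model. By (1) and (3), it is equivalent to $\rho^\sigma_{P^\star}=\rho^\star$.

By regularity, $u(s,a)=P^\star(s,a)$ and $g_{s,a}(u)=0$ for $(s,a)\in E$ and $u\in\operatorname{aff}F$. Hence
$$\ell_d(v)=\sum_{s,a}d(s,a)\,g_{s,a}(u+v)\qquad(d\in D).\tag{12}$$
So a policy that stays in $E$ is tight, and it has $d^\sigma_u=d^\sigma\in D$ for all $u\in F$.

**Part 1.** For $d=d^{\pi^\circ}$, the right side of (12) is positive at every model outside $F$. So $\Phi(d^{\pi^\circ})<\infty$. By lower semicontinuity, $\Phi$ attains a finite minimum on $D$.

Let $\pi\in\Pi$ be any policy with $d=d^\pi\in D$ and $\Phi(d)<\infty$. Apply (12) to a model that differs from $P^\star$ only in a state $s\in C$. This gives
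$$d(s)\,\langle\pi(s),g_s(P_s)\rangle\ge0,\quad\text{with strict inequality if }P_s\notin F_s.\tag{13}$$
Thus $\pi(s)\in K_s$ in all reachable states, and $\pi\in\Pi^\star$ by (1).

**Part 2.** Let $\pi$ be central. By Theorem 2, $\varepsilon^{-N}H^\pi_\mu(\varepsilon)\to\Phi(d^\pi)\int_Ff$.

If $\sigma$ does not stay in $E$, then $\rho^\sigma<\rho^\star$ near $P^\star$, and the ratio of the tails tends to infinity. Otherwise, Lemma 1(a) with $\sigma_k=\sigma$ and $Y=0$ bounds the limit inferior of the ratio from below by $\Phi(d^\sigma)/\Phi(d^\pi)$. This is at least one, and it exceeds one unless $d^\sigma$ is a center.

**Part 3.** The central policies form a compact set. A stationary policy that dominates a central policy has no larger tail, so it is central by part 2. Hence a maximizer of $\int\rho^\pi_P\,d\mu$ over the central policies is ORBE. If the center is unique, all central policies agree on their reachable states, so they have the same return under every model. ∎

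### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* The face $F$ fixes the distributions of the pairs in $E$ and leaves all others free. So $T=\prod_{(s,a)\in E}T_{s,a}$, where $T_{s,a}$ is the cone generated by $\mathcal P_{s,a}-P^\star(s,a)$ and has dimension $n_{s,a}$. The integral in (4) factorizes. Rescaling each factor gives
$$\Phi(d)=c\prod_{(s,a)\in E:\ n_{s,a}>0}d(s,a)^{-n_{s,a}}.$$
The constant $c$ is finite because $\langle\cdot,V^\star\rangle>0$ on each $T_{s,a}\setminus\{0\}$. ∎

*Corollary 2.* We claim that if $d,d'\in D$ satisfy $d'\ge d$ on all uncertain pairs, then $d'=d$.

Let $z=d'-d$, and let $Z$ be the set of pairs where $z<0$. A pair in $Z$ is not uncertain, so it is not tied, and it is the only pair of $E$ at its state. Subtract the equations (2) for $d$ from those for $d'$, and sum over these states. This gives $\sum_Zz\ge\gamma\sum_Zz$, so $Z$ is empty. Both measures have mass $1/(1-\gamma)$, so $z=0$.

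By strict concavity, all solutions of (5) agree on the uncertain pairs. The claim then shows that the center is unique.

Now let $\pi'\in\Pi$ dominate $\pi\in\Pi^\star$. Then $\pi'\in\Pi^\star$, and both returns equal $\rho^\star$ at $P^\star$. For an uncertain pair $(s,a)\in E$, differentiate (9) at $P^\star$ along a nonzero vector of $T_{s,a}$. Dominance gives $d^{\pi'}(s,a)\ge d^\pi(s,a)$. By the claim, $d^{\pi'}=d^\pi$. The two policies therefore agree on their reachable states, and the dominance is not strict. ∎

### A.5 Proof of Theorem 4

Let $\delta_k\to0$, and let $\sigma_k$ be optimal at level $\delta_k$ in the class under consideration, $\Sigma$ or $\Pi$. By compactness, we may assume that $\sigma_k\to\sigma$. We must show that $d^\sigma$ is a center.

**Step 1: Each $\sigma_k$ minimizes $I_{\varepsilon_k}$ in its class, for some positive $\varepsilon_k\to0$.** For ERM, take $\psi(x)=e^{-x}$ and $\varepsilon_k=\delta_k$.

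For the other two criteria, put $t_k=\mathrm{VaR}_{\delta_k}(\rho^{\sigma_k})$ and $\varepsilon_k=t_k-\rho^\star$. Since $\rho^{\pi^\circ}>\rho^\star$ almost surely, the optimal value of either criterion exceeds $\rho^\star$. As $\mathrm{VaR}\ge\mathrm{CVaR}$, we get $\varepsilon_k>0$. All policies have return at most $\rho^\star+M|P-P^\star|$ under $P$, so $\varepsilon_k\to0$.

For CVaR, the maximum over $t$ is attained at the VaR (Rockafellar and Uryasev 2002). So $(\sigma_k,t_k)$ is a joint maximizer, and $\sigma_k$ minimizes $\mathbb E(t_k-\rho^{\sigma'})_+$ over $\sigma'$. This is the claim for $\psi(x)=(1-x)_+$.

For VaR, every return is analytic and is below $t_k$ at $P^\star$. So $\mu(\rho^{\sigma'}=t_k)=0$ for every $\sigma'$. A policy with $\mu(\rho^{\sigma'}<t_k)<\delta_k$ would therefore have a VaR above $t_k$. Hence
$$\mu(\rho^{\sigma'}<t_k)\ge\delta_k\ge\mu(\rho^{\sigma_k}<t_k)$$
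for all $\sigma'$ in the class. This is the claim for $\psi(x)=\mathbf 1[x<1]$.

**Step 2: Gambles have weight $O(\varepsilon_k)$.** An *exit* is a pair $x=(s,a)$ with $s\in C$ and $a\notin B_s$. Let $\tau$ be the first time an exit is played. Before $\tau$, only pairs in $E$ are played, so the law of the history up to that exit is the same for all $u\in F$. Let $e_k(x)$ be the expectation under $\sigma_k$ of $\gamma^\tau$ on the event that the first exit is $x$.

Define a continuation $\sigma_{k,x}$ that starts by playing $x$. It draws a history that ends with first exit $x$, with probability proportional to that history's discounted probability, and then acts as $\sigma_k$ does after it. If $e_k(x)=0$, it continues arbitrarily. By Kuhn's theorem, this mixture is a history-dependent policy: conditioning the drawn history on later play involves only action probabilities, so it does not depend on the model.

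Let $J_{k,x}(u)$ be the expected discounted sum of $g(u)$ under $\sigma_{k,x}$ and $u$. Since $g(u)$ vanishes on $E$, identity (1) gives
$$\rho^{\sigma_k}_u-\rho^\star=\sum_xe_k(x)\,J_{k,x}(u)\qquad(u\in F).\tag{14}$$
The functions $J_{k,x}$ are uniformly bounded and uniformly Lipschitz. By (3), $J_{k,x}(P^\star)\le g_x(P^\star)<0$.

Put $w_k=\rho^\star-\rho^{\sigma_k}_{P^\star}\ge0$. Evaluating (14) at $P^\star$ gives $\sum_xe_k(x)=O(w_k)$. Hence $\rho^{\sigma_k}$ is $Mw_k$-Lipschitz on $F$. It is therefore at most $\rho^\star-w_k/2$ on the fixed set
$$O=\{u\in F:|u-P^\star|<1/(2M)\},$$
and at most $\rho^\star$ within distance $cw_k$ of $O$. As $\psi\ge1$ on $(-\infty,0]$, the volume bound, Step 1 and Lemma 1(b) give
$$c'\,(w_k/\varepsilon_k)^N\le I_{\varepsilon_k}(\sigma_k)\le I_{\varepsilon_k}(\pi^\circ)=O(1).$$
So $w_k=O(\varepsilon_k)$ and $e_k(x)=O(\varepsilon_k)$.

**Step 3: The limit factorizes.** The functions $Y_k=(\rho^{\sigma_k}-\rho^\star)/\varepsilon_k$ are now uniformly bounded and uniformly Lipschitz on $F$. By the Arzelà–Ascoli theorem, we may assume that $Y_k\to Y$ uniformly on $F$. Since $Y$ is continuous and $Y(P^\star)\le0$,
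$$\Lambda=\int_Ff(u)\,\bar\psi(Y(u))\,du\ \in(0,\infty).$$
As $w_k\to0$, the limit $\sigma$ stays in $E$. Lemma 1(a) yields
$$\liminf_kI_{\varepsilon_k}(\sigma_k)\ge\Lambda\,\Phi(d^\sigma).\tag{15}$$
In particular, $\Phi(d^\sigma)<\infty$.

**Step 4: Transferring the gambles, for the class $\Sigma$.** Let $d^c$ be a center, let $\lambda\in(0,1)$, and put $d=(1-\lambda)d^c+\lambda d^{\pi^\circ}$. Then $d(s)>0$ on $C$ and $\Phi(d)<\infty$. Let $\pi\in\Pi$ have $d^\pi=d$. By the proof of Theorem 3(1), $\pi\in\Pi^\star$, so it satisfies (10).

For large $k$, define a rule $\pi_k$ on $C$. In state $s$, it plays each exit $(s,a)$ with probability $e_k(s,a)/d(s)=O(\varepsilon_k)$, and otherwise it samples from $\pi(s)$. Let $\sigma'_k$ follow $\pi_k$ up to the first exit $x$ and continue as $\sigma_{k,x}$.

Coupling $\sigma'_k$ with $\pi$ until the first exit shows that $\|\rho^{\sigma'_k}-\rho^\pi\|_\infty=O(\varepsilon_k)$. It also shows that, under $u\in F$, the expected discounted number of visits to $s$ at times $t\le\tau$ is $d(s)-O(\varepsilon_k)$. The exit weights of $\sigma'_k$ are therefore $e_k(x)+O(\varepsilon_k^2)$.

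By (14), applied to both policies, $(\rho^{\sigma'_k}-\rho^\star)/\varepsilon_k$ converges uniformly on $F$ to the *same* function $Y$. Lemma 1(b) gives $I_{\varepsilon_k}(\sigma'_k)\to\Lambda\,\Phi(d)$. With Step 1, (15) and the convexity of $\Phi$, we obtain
$$\Phi(d^\sigma)\le\Phi(d)\le(1-\lambda)\Phi(d^c)+\lambda\Phi(d^{\pi^\circ}).$$
Letting $\lambda\to0$ proves part 1.

**Step 5: The class $\Pi$.** Now $\sigma_k$ and $\sigma$ are stationary, and the competitor must be stationary too. Let $\sigma'_k$ equal $\pi_k$ on $C$ and $\sigma_k$ outside $C$. Its exit weights and its distance from $\pi$ are as in Step 4. It remains to show that its continuation values $J'_{k,x}$ satisfy $J'_{k,x}-J_{k,x}\to0$ uniformly on $F$. Here each continuation plays $x$ and then follows the respective stationary policy.

Let $s\in C$ have an exit. By hypothesis, either $s_I(s)>0$, or some action of $B_s$ is uncertain. In the second case, $F_s\ne\mathcal P_s$ by regularity, and (13) applies to $\sigma$. In both cases, $d^\sigma(s)>0$. Since $\sigma$ stays in $E$, it gives every exit probability zero. So the probability of every exit tends to zero under $\sigma_k$, and the same holds for $\sigma'_k$ by construction.

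As $g(u)$ vanishes on $E$, the expected discounted sum of $g(u)$ from any state of $C$ then tends to zero under both policies, uniformly on $F$. After an exit, the two policies act identically until the next visit to $C$. Hence $J'_{k,x}-J_{k,x}\to0$ uniformly on $F$. The last paragraph of Step 4 now applies unchanged and proves part 2. ∎
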